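# The Cost of Standardizing Before Permuting, and Why Pooling Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TMIcor procedure of Simon and Tibshirani looks for pairs of features whose correlation differs between two classes. It standardizes each class, permutes the labels, and pools the permuted statistics over all pairs. Standardizing destroys exchangeability, and pooling looks like a second approximation on top of that. We show that pooling instead protects against the damage done by standardizing. For sub-Gaussian, weakly dependent features under a location-scale null, the pooled count consistently estimates the number of false discoveries whenever $\log p=o(n)$, even with a single permutation. This range is sharp, and for Gaussian data we find the exact limiting error just beyond it. In contrast, giving each pair its own permutation p-value can drive the false discovery rate to one inside this range, even when the data are independent coin flips.

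## 1 Introduction

Suppose that $p$ features are measured on $n$ independent subjects, with $n_1$ drawn from class 1 and $n_2$ from class 2. We want to find the pairs of features whose correlation changes with the class. Means and variances may also change, and these changes should not count as discoveries.

Simon and Tibshirani (2012) deal with this by centering and scaling within class before they permute. The estimated means and variances depend on the true labels, so the resulting test is not exact. They argue informally that the effect vanishes in large samples. However, false discovery rates (FDR) depend on tail probabilities as small as $p^{-2}$, and these need small *relative* error.

In this paper we ask what standardizing costs so far out in the tail, and whether the cost depends on a second choice in their algorithm, the pooling of permuted statistics across pairs. It does. The pooled null is accurate throughout $\log p=o(n)$, while p-values computed pair by pair from the same permutations can fail completely.

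## 2 Existing Methods

For a pair $e$ of features with within-class sample correlations $\hat r_{1e},\hat r_{2e}$, let
$$T_e=\operatorname{arctanh}\hat r_{1e}-\operatorname{arctanh}\hat r_{2e}.$$
We set undefined or infinite statistics to $0$. A pair is *null* if its two population correlations agree.

**TMIcor (Simon and Tibshirani, 2012)**

1. Standardize every feature by its within-class sample mean and standard deviation.
2. Permute the labels and recompute the statistics from the standardized data, giving $T_e^*$.
3. Let $V^*(t)$ be the average over permutations of $\#\{e:|T_e^*|>t\}$.
4. With $N(t)=\#\{e:|T_e|>t\}$, report $\widehat{\rm FDR}(t)=V^*(t)/\max\{N(t),1\}$.

We allow any number of independent uniform permutations, or the average over all permutations. Let $V(t)$ and $V_0^*(t)$ be the contributions of the null pairs to $N(t)$ and $V^*(t)$. The false discovery proportion is ${\rm FDP}(t)=V(t)/\max\{N(t),1\}$.

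The original theory shows that, when $\log p=o(n)$ and the signals are well separated, the true and estimated FDR both tend to zero. It does not say whether an estimate of $0.1$ is correct. For a single pair at a fixed level, permutation tests were studied by Sakaori (2002) and Omelka and Pauly (2012). For many pairs, Cai and Liu (2016) proved FDR control for a different statistic, with $p$ at most polynomial in $n$.

More is known for tests of means. Normal calibration works for $\log p=o(n^{1/3})$, and the bootstrap for $\log p=o(n^{1/2})$ (Fan, Hall and Yao, 2007; Liu and Shao, 2014). Recent normal approximations for permutation statistics (Liu, Shao and Xu, 2026) correspond to the first of these ranges. Barber and Samworth (2025) give finite-sample guarantees for pooled permutation nulls, but require exact exchangeability, which step 1 removes.

### 2.1 Pooled vs Per-Pair Calibration

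With unlimited computing time one could give each pair its own p-value,
$$\mathsf p_e=\mathrm P\big(|T_e^*|\ge |T_e|\ \big|\ \text{data}\big),$$
and then apply Bonferroni or Benjamini and Hochberg (1995). This seems safer, since no pair borrows another pair's null distribution. For bootstrap $t$-tests, Liu and Shao (2014) remark that the pooled and individual versions have similar guarantees. We will see that here the two behave very differently.

## 3 Proposal

We leave the algorithm unchanged and compare it to an oracle. Let $T_e^\circ$ be computed with the same permutation as $T_e^*$, but after standardizing by the *population* means and variances. If the standardized pair has the same law in both classes, then $T_e^\circ$ has exactly the law of $T_e$. Oracle comparisons are familiar at the scale of the central limit theorem (see, for example, Ai and Niu, 2026). We need one that holds on exponentially rare events.

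The idea is as follows. The difference $T_e^*-T_e^\circ$ is quadratic in contrasts between the two *true* classes. A large permuted statistic is typically caused by an unusual contrast between the two *permuted* classes. This leaves the true contrasts at their usual size $n^{-1/2}$, so the difference stays of order $1/n$. A per-pair p-value, on the other hand, matters only when the true contrast for that pair is extreme, which is just when standardizing can distort the data.

## 4 Comparisons

We begin with two examples in which the distortion can be calculated. Proofs are in Appendix C.

### 4.1 Gaussian Data

A fixed threshold $t$ gives exponentially small tail probabilities, as is appropriate when $\log p$ is proportional to $n$.

**Theorem 4.1.** *Let $n_1=n_2$, and let a pair be Gaussian with correlation $\rho\in(-1,1)$ in both classes. Fix $t>0$, put $\tau=\tanh(t/2)$, and define*
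$$\Gamma=\Big[(1-\tau^2)\big\{1+\tau^2-\rho^2\tau^2(1+2\tau^2)\big\}\Big]^{-1/2},$$
*with $\Gamma=\infty$ if the bracket is not positive. For a uniform permutation,*
$$\liminf_{n\to\infty}\frac{\mathrm P(|T^*|>t)}{\mathrm P(|T|>t)}\ge\Gamma>1 .$$
*There is $t_0(\rho)>0$ such that the ratio converges to $\Gamma$ for $t\le t_0(\rho)$.*

*Suppose further that all features are independent Gaussians, $\liminf(\log p)/n>0$, and all permutations are used. Then for every small fixed $t>0$, in probability, $V(t)/p\to\infty$ and $V^*(t)/V(t)\to(1-\tau^4)^{-1/2}$.*

So the effect of standardizing does not vanish at this scale. In the balanced Gaussian model, though, it errs on the safe side at every fixed threshold.

### 4.2 Binary Data

**Theorem 4.2.** *Let $n_1=n_2$, and let all entries of the data matrix be independent Bernoulli$(1/3)$ variables. Suppose that $\log p=o(n)$ and $(\log p)^3/(n^2\log n)\to\infty$. With probability tending to one, at least $n$ pairs have*
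$$\mathsf p_e\le p^{-2}\exp\{-(8-o(1))(\log p)^3/n^2\}.$$
*Hence Bonferroni and Benjamini–Hochberg, applied to the $\mathsf p_e$ at any fixed level, have FDR tending to one. The pooled estimate is correct: $\widehat{\rm FDR}(t)\to1$ in probability, uniformly over $\{t:N(t)\ge n\}$.*

Permuting the raw data would be exact in this example. The failure is caused entirely by standardizing, and pooling removes it.

## 5 Asymptotics

We now show that pooling works in general. Write $\pi_m=n_m/n$. For a population-standardized pair $(X,Y)$ with correlation $\rho$, the influence function of the Fisher transform is
$$\psi=\frac{XY-\rho(X^2+Y^2)/2}{1-\rho^2}.$$
We assume the following, for a fixed $K$.

**(A1)** We have $\pi_1,\pi_2\ge1/K$. In each class, every standardized feature has $\mathrm Ee^{X^2/K}\le2$, and every pair has $|\rho|\le1-1/K$.

**(A2)** Each null pair $e$ has the same standardized law in both classes, and $v_e=\operatorname{Var}\psi_e\ge1/K$.

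Assumption (A2) is automatic in the Gaussian model of Simon and Tibshirani, where $v_e=1$. In general it allows each pair its own unknown law, which may be skewed or discrete. Some condition beyond equal correlations is needed even for one pair (Omelka and Pauly, 2012).

For a permutation, define its imbalance $w$ by letting $n\pi_1^2+w\sqrt n$ be the number of class 1 subjects who keep their label.

**Theorem 5.1.** *Under (A1) and (A2) there are $c,C>0$, depending only on $K$, with the following property. For $n\ge C$, $0\le t\le c$, every null pair and every fixed permutation,*
$$\mathrm P\big(\text{exactly one of }|T^*|,|T^\circ|\text{ exceeds }t\big)\le C(t+n^{-1/2})(1+w^2)e^{Ctw^2}\,\mathrm P(|T|>t).\tag{1}$$
*For a uniform permutation,*
$$\left|\frac{\mathrm P(|T^*|>t)}{\mathrm P(|T|>t)}-1\right|\le C(t+n^{-1/2}).\tag{2}$$

The thresholds of interest are $O(\sqrt{\log p/n})$. Summing (2) over pairs therefore shows that $V_0^*(t)$ has vanishing relative bias when $\log p=o(n)$, under arbitrary dependence between features. The proof is in Appendix A.

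### 5.1 Permutation Consistency

To pass from expected counts to realized counts we need to limit the dependence. Fix $\delta>0$.

**(A3)** At least $\delta p^2$ pairs are null. There is a graph in which each feature has at most $d\le p^{1-\delta}$ neighbors, counting itself, and one of the following holds:

- (i) in each class, sets of features with no edge between them are independent;
- (ii) the classes are Gaussian, and correlations between non-neighbors are uniformly $o((\log p)^{-2})$.

**Theorem 5.2.** *Assume (A1)–(A3) and $\log p=o(n)$. Let $l_n\to\infty$ with $l_n=o(p^2)$. Suppose that either*

- *(a) $d^2=o(l_n)$; or*
- *(b) there are constants $\theta<1$ and $\bar v\ge1$ such that distinct null pairs have $|\operatorname{cor}(\psi_e,\psi_f)|\le\theta$ in each class, all $v_e\le\bar v$, and $d\le p^{\eta-\delta}$, where $\eta=(1-\theta)/\{(1+\theta)\bar v\}$.*

*Then, for any number of permutations,*
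$$\sup_{t\ge0}\frac{|V_0^*(t)-V(t)|}{\max\{V(t),l_n\}}\to0\quad\text{in probability}.\tag{3}$$
*Consequently ${\rm FDP}(t)\le\widehat{\rm FDR}(t)+o_P(1)$ uniformly over $\{t:N(t)\ge l_n\}$. If there are $O(l_n)$ non-null pairs, then $\widehat{\rm FDR}(t)-{\rm FDP}(t)=o_P(1)$ uniformly over the same set.*

In practical terms, one may choose any threshold with at least $l_n$ rejections and $\widehat{\rm FDR}\le\alpha$, and reject nothing if there is none. The FDR is then at most $\alpha+o(1)$, with no assumption on signal strength. Under (b), or for bounded $d$, the sequence $l_n$ may grow arbitrarily slowly.

The last part of Theorem 4.1, with $l_n=p$, shows that $\log p=o(n)$ cannot be relaxed in (3). The proof of Theorem 5.2 is in Appendix B.

## 6 Discussion

Simon and Tibshirani used the condition $\log p=o(n)$ to separate strong signals from noise. The same condition turns out to be the exact range in which their estimate of the number of false rejections is consistent, and validity in that range depends on pooling.

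We have not located the smallest dimension at which per-pair p-values can fail. We also have not treated nuisance variables, or null pairs whose standardized laws differ between classes. Cai and Liu (2016) allow the latter, so outside the location-scale setting our results do not contain theirs.

## Appendix A

Here we prove Theorem 5.1. Constants depend only on $K$. All three statistics are unchanged by class-specific shifts and rescalings, so we take $Z_i=(X_i,Y_i)$, $i\le n$, to be i.i.d. and standardized.

Let $\mathcal C_1,\mathcal C_2$ be the true classes and $\mathcal B_1,\mathcal B_2$ the permuted classes. With $\Phi_i=(1,X_i,Y_i)^\top(1,X_i,Y_i)$, put
$$M_g=\frac1{n_g}\sum_{i\in\mathcal B_g}\Phi_i,\qquad D_g=\frac1{n_g}\sum_{i\in\mathcal B_g}\big(1\{i\in\mathcal C_1\}-\pi_1\big)\Phi_i .$$
Let $z(M)$ be the Fisher transform of the correlation determined by a moment matrix $M$. Then $T^\circ=z(M_1)-z(M_2)$.

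Our first lemma says that standardizing has no first-order effect, even if $M_1$ and $M_2$ are far apart.

**Lemma A.1.** *For $M_1,M_2$ in a compact set of positive definite matrices and $D=(D_1,D_2)$ small, $T^*-T^\circ$ is a smooth function of $(M_1,M_2,D)$, and is $O(|D|^2)$.*

**Proof.** Let $h(M)$ be the $3\times3$ matrix that standardizes $(1,x,y)^\top$ using the means and variances in $M$. Put $\bar M=\sum_g\pi_gM_g$ and $\bar D=\sum_g\pi_gD_g$. True class $m$ has moment matrix $\bar M\pm\bar D/\pi_m$, with the upper sign for $m=1$. Thus
$$k_m:=h(\bar M)^{-1}h(\bar M\pm\bar D/\pi_m)=\mathrm{Id}\pm E/\pi_m+O(|D|^2),$$
where $E$ is linear in $\bar D$. Since $z$ is invariant under a common shift and rescaling, the contribution of permuted class $g$ to $T^*$ is $z$ evaluated at
$$\sum_m k_m(\pi_mM_g\pm D_g)k_m^\top .$$
The first-order terms are $\pm(EM_g+M_gE^\top+D_g)$, and they cancel. The sum is therefore $M_g+O(|D|^2)$. ∎

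Next we tilt the data toward the event $T^\circ>t$, following the classical method of Cramér (1938) and Bahadur and Ranga Rao (1960). Identify moment matrices with their five nonconstant entries, and let $\Lambda(\lambda)=\log\mathrm Ee^{\lambda\cdot\Phi_1}$. By (A1), $\Lambda$ has bounded derivatives near zero. For small $\kappa\ge0$, the contraction principle gives continuous solutions of
$$\lambda_g=\pm\kappa\pi_g^{-1}\nabla z(m_g),\qquad m_g=\nabla\Lambda(\lambda_g),$$
with the upper sign for $g=1$. They satisfy $z(m_1)-z(m_2)=\kappa v/(\pi_1\pi_2)+O(\kappa^2)$, where $v=\operatorname{Var}\psi$. For small $t$, choose $\kappa\asymp t$ to make this difference equal to $t$.

Let $\tilde{\mathrm P}$ tilt each observation in $\mathcal B_g$ by $\lambda_g$. Then
$$\frac{d\mathrm P}{d\tilde{\mathrm P}}=e^{-nI-\kappa\sqrt nL},\qquad L=\sqrt n\sum_g\pm\nabla z(m_g)\cdot(M_g-m_g),$$
where
$$I=\sum_g\pi_g\{\lambda_g\cdot m_g-\Lambda(\lambda_g)\}=\frac{\pi_1\pi_2t^2}{2v}+O(t^3).$$

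Put $W=\sqrt n\,(M_g-m_g,\ D_g-\tilde{\mathrm E}D_g)_{g=1,2}$ and $\Omega=1+w^2+|W|^2$. Note that $\tilde{\mathrm E}D_g=O(|w|/\sqrt n)$. By Taylor's theorem and Lemma A.1, there are $c_1,C_1$ such that, on $\{\Omega\le c_1n\}$,
$$|\sqrt n(T'-t)-L|\le C_1\Omega/\sqrt n\qquad\text{for }T'\in\{T^\circ,T^*\}.\tag{4}$$
For $T^\circ$ this also holds with $w$ replaced by $0$. Define
$$G=\{|L|\le C_1\Omega/\sqrt n,\ \Omega\le c_1n\}.$$
Outside $G\cup\{\Omega>c_1n\}$, the events $\{T^*>t\}$, $\{T^\circ>t\}$ and $\{L>0\}$ coincide.

Under $\mathrm P$, the mean of $W$ is $O(t\sqrt n)$. So for small $t$, large $n$ and $w^2\le c_1n/2$, Bernstein's inequality gives
$$\mathrm P(\Omega>c_1n)\le Ce^{-c_2n}\le n^{-1}e^{-nI}.\tag{5}$$
It remains to compare $G$ with the tail event itself.

**Lemma A.2.** *For small $t$ and large $n$,*
$$\mathrm P(G)\le\frac{Ce^{-nI}}{\sqrt n}(1+w^2)e^{Ctw^2},\qquad \mathrm P(T^\circ>t)\ge\frac{ce^{-nI}}{1+t\sqrt n}.$$

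**Proof.** Under $\tilde{\mathrm P}$, both $L$ and $W$ are sums of independent centered terms with sub-exponential norms $O(n^{-1/2})$. Each term of $L$ has variance of order $1/n$.

Split the observations into two halves, writing $L=L'+L''$ and $W=W'+W''$. If $|W|^2\ge k$, then $|W'|^2\ge k/4$ or $|W''|^2\ge k/4$. For $k\le n$, each of these events has probability at most $Ce^{-ck}$. By the Berry–Esseen theorem, the other half of $L$ falls in any interval of length $2u/\sqrt n$, $u\ge1$, with probability at most $Cu/\sqrt n$. The halves are independent, so
$$\tilde{\mathrm P}(|L|\le u/\sqrt n,\ |W|^2\ge k)\le Cue^{-ck}/\sqrt n .$$
On $G$ we have $e^{-\kappa\sqrt nL}\le e^{Ct\Omega}$. Hence
$$\mathrm P(G,\ k\le|W|^2<k+1)\le\frac{Ce^{-nI}}{\sqrt n}(k+2+w^2)\,e^{Ct(k+2+w^2)-ck}.\tag{6}$$
Summing over $k$ proves the first claim.

For the second, Berry–Esseen gives
$$\mathrm P(L>0)\ge e^{-nI-1}\,\tilde{\mathrm P}\Big(0<L\le\frac1{1+\kappa\sqrt n}\Big)\ge e^{-nI}\Big(\frac c{1+t\sqrt n}-\frac C{\sqrt n}\Big).$$
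By the first claim and (5), with $w$ replaced by $0$, this probability differs from $\mathrm P(T^\circ>t)$ by at most $Ce^{-nI}/\sqrt n$. The claim follows when $t+n^{-1/2}$ is small. ∎

**Proof of Theorem 5.1.** If $w^2\le c_1n/2$, Lemma A.2 and (5) give the one-sided version of (1). Replacing $z$ by $-z$ handles the other tail, and $T^\circ$ has the law of $T$.

If $w^2>c_1n/2$, the lower bound in Lemma A.2 shows that the right side of (1) exceeds one for large $C$.

For a uniform permutation, Hoeffding's inequality for sampling without replacement gives $\mathrm P(|w|>u)\le2e^{-2u^2}$. Averaging (1), after decreasing $c$ if necessary, gives (2). ∎

## Appendix B

Here we prove Theorem 5.2. Write $P_e=\mathrm P(|T_e|>t)$, $\mu(t)=\mathrm EV(t)$ and $x=t\sqrt{n\pi_1\pi_2}$. Let $t_{\max}=C_0\sqrt{\log p/n}$, which tends to zero. Variance bounds need only rough tail estimates.

**Lemma B.1.** *Fix $C_0$. Uniformly over null pairs and $t\le t_{\max}$, we have $P_e=p^{o(1)}e^{-x^2/(2v_e)}$. If $|\operatorname{cor}(\psi_e,\psi_f)|\le\vartheta$ in both classes, then uniformly in $\vartheta\in[0,1]$,*
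$$\mathrm P(|T_e|>t,\ |T_f|>t)\le p^{o(1)}(P_eP_f)^{1/(1+\vartheta)}.$$
*The same bound holds for $T_e^*,T_f^*$ under a uniform permutation.*

**Proof.** Use (4) with no tilt, noting that $T$ is $T^\circ$ for the identity permutation. For any fixed $b$, we have $\Omega=O(\log p)$ outside an event of probability $O(p^{-b})$. Each statistic then differs from its linear part $\sum_g\pm n_g^{-1}\sum_{i\in\mathcal B_g}\psi_e(Z_i)$ by $O(\log p/n)=o(t_{\max})$.

Scale the two linear parts to unit variance. Given the permutation, their joint log moment generating function at $\lambda=O(\sqrt{\log p})$ is at most
$$(1+\vartheta)|\lambda|^2/2+O(|\lambda|^3/\sqrt n),$$
and the last term is $o(\log p)$. Apply Chernoff's bound at $\lambda=(\pm x/\sqrt{v_e},\pm x/\sqrt{v_f})/(1+\vartheta)$, and its one-dimensional version, with $b$ large. This gives the upper bounds in terms of $x$. The matching lower bound on $P_e$ is in Lemma A.2. ∎

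Choose $C_0$ so that $\mu(t_{\max})\le1$ for large $n$.

**Lemma B.2.** *There are $a_n=o(l_n)$ and $\beta_n=o(1/\log p)$ such that, for $t\le t_{\max}$ and $m\ge\max\{\mu(t),1\}$,*
$$\operatorname{Var}V(t)+\mathrm E\operatorname{Var}\{V_0^*(t)\mid\text{permutations}\}\le a_nm+\beta_nm^2 .$$

**Proof.** By convexity of the variance, it suffices to treat one permutation. We divide the covariance terms $(e,f)$ into three groups.

*No feature of $e$ neighbors a feature of $f$.* Under (A3)(i) the covariance is zero.

Under (A3)(ii) we use Gaussian hypercontractivity (Nelson, 1973). It states that if two jointly Gaussian vectors have canonical correlations at most $\vartheta$, then events determined by them, with probabilities $q$ and $q'$, have joint probability at most $(qq')^{1/(1+\vartheta)}$. Here $\vartheta=o((\log p)^{-2})$ by (A1). Let $q_e,q_f$ be the exceedance probabilities given the permutation. Separating the case $q_eq_f<p^{-6}$, the covariance is at most $C\vartheta(\log p)q_eq_f+p^{-5}$. By (1), $\mathrm E(\sum_eq_e)^2\le C\mu^2$. The total is $o(m^2/\log p)$.

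*Some features of $e$ and $f$ are neighbors, but one of the four features neighbors none of the other three.* By symmetry, suppose that this feature lies in $f$. For each $e$ there are at most $2dp$ such $f$. We have $v_f=1+o(1)$ and $\operatorname{cor}(\psi_e,\psi_f)=o(1)$, by independence in case (i) and by the Gaussian fourth moment formula in case (ii).

At least $\delta p^2/2$ null pairs consist of non-neighbors, and these also have $v=1+o(1)$. Lemma B.1 thus gives
$$e^{-x^2/2}\le p^{-2+o(1)}\mu,\tag{7}$$
and bounds each joint probability by $p^{-2+o(1)}\mu P_e$. The total is at most $p^{-\delta+o(1)}m^2$.

*All remaining terms.* This group is symmetric in $e$ and $f$, and contains at most $6d^2$ choices of $f$ for each $e$. Its total is at most $Cd^2\mu$, which suffices under (a).

Under (b), the terms with $e=f$ contribute $O(\mu)$. By Lemma B.1, the arithmetic-geometric mean inequality and (7), the rest contribute at most
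$$p^{o(1)}d^2\sum_eP_e^{2/(1+\theta)}\le p^{o(1)}d^2m\,(m/p^2)^{\eta}\le p^{-2\delta+o(1)}m^2.\qquad∎$$

**Proof of Theorem 5.2.** By (1) and Markov's inequality, the conditional mean of $V_0^*(t)$ given the permutations is $\mu(t)\{1+o_P(1)\}$, uniformly for $t\le t_{\max}$.

We now use a grid, as in Liu and Shao (2014). Fix a small $\epsilon>0$. Put $m_j=\epsilon l_n(1+\epsilon)^j$ and $t_j=\inf\{t\ge0:\mu(t)\le m_j\}$. Then $t_0\le t_{\max}$, and the grid reaches zero in $O(\log p)$ steps. On each nonempty interval $[t_{j+1},t_j)$ we have $m_j\le\mu(t)\le m_{j+1}$.

Apply Chebyshev's inequality to $V$ and $V_0^*$ at $t_0$ and at both ends of each such interval, taking the left limit at $t_j$. The probability of any deviation larger than $\epsilon m_j$ from the conditional mean is at most
$$C\epsilon^{-2}\sum_j(a_n/m_j+\beta_n)\to0.$$
By monotonicity, with probability tending to one both counts are $\{1+O(\epsilon)\}m_j$ on each interval, and both are at most $2\epsilon l_n$ for $t\ge t_0$. This proves (3). The bound on FDP follows from $V^*\ge V_0^*$ and $N\ge V$.

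For the last claim, consider a non-null pair. By (A1), the standardized moment matrices of both permuted classes lie within $O_P(n^{-1/2})$ of the same mixture of the two population matrices. Thus $\sqrt nT_e^*$ is tight, uniformly in $e$. By Markov's inequality, the supremum of $(V^*-V_0^*)(t)/l_n$ over $t\ge b/\sqrt n$ is small in probability when $b$ is large.

For $t<b/\sqrt n$, Lemmas A.2 and B.2 give $N(t)\ge V(b/\sqrt n)\ge c(b)p^2$ with probability tending to one, while $V^*-V_0^*=O(l_n)=o(p^2)$. ∎

## Appendix C

### C.1 Proof of the Gaussian Result

Write $\nu=n/2$. Index the permuted classes by $g=\pm1$, and let $s_i=\pm1$ be the true class. Put
$$U=\frac{X+Y}{\sqrt2},\quad U'=\frac{X-Y}{\sqrt2},\quad S_g=(1+\rho)(1+g\tau),\quad S_g'=(1-\rho)(1-g\tau).$$
For fixed $b\ge0$, let $E_b=\{T^\circ>t-b/\nu\}$.

**Lemma C.1.** *We have $\mathrm P(E_b)/\mathrm P(E_0)\to e^{\tau b}$. Given $E_b$, the pair $\big(\nu(T^\circ-t)+b,\ \nu(T^*-T^\circ)\big)$ converges in law to independent variables $(\mathcal E,\Delta)$. Here $\mathcal E$ is exponential with rate $\tau$, the law of $\Delta$ does not depend on $b$, and $\mathrm Ee^{\tau\Delta}=\Gamma$.*

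**Proof.** *The rare event.* By Hotelling's (1953) formula, the error $y$ of one Fisher transform has density proportional to
$$\operatorname{sech}^{\nu-2}(y)\,(1+\rho\tanh y)^{1/2}\{1+O(1/\nu)\},$$
uniformly in $y$. By Laplace's method, the density of $T^\circ$ at $t'$ is $c_\nu H(t')\operatorname{sech}^{2\nu}(t'/2)\{1+o(1)\}$, locally uniformly, with $H$ positive and continuous. Its far tail is exponentially smaller. Hence $\mathrm P(T^\circ>t+u/\nu)/\mathrm P(T^\circ>t)\to e^{-\tau u}$ for every $u$.

By Cramér's theorem, each sample moment matrix has as its rate function the Kullback–Leibler divergence of the corresponding Gaussian from the true one. For a given $y$, the minimum is $\log\cosh y$. It is attained only when the means are zero and $U,U'$ are uncorrelated, with variances $(1+\rho)(1+\tanh y)$ and $(1-\rho)(1-\tanh y)$. Strict convexity makes $y=gt/2$ the unique minimizer for our event. So, given $E_b$, the sample means in class $g$ tend to zero, and the covariance of $(U,U')$ tends to $\operatorname{diag}(S_g,S_g')$.

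*The contrasts.* Let $d_g[\phi]=\nu^{-1/2}\sum_{i\in\mathcal B_g}s_i\phi(Z_i)$ and $\bar d=(d_++d_-)/2$. The whitened residuals of a Gaussian sample are independent of its sample mean and covariance. Applying the central limit theorem to them shows that, given $E_b$, the contrasts are asymptotically independent of $\nu(T^\circ-t)$, with joint limits
$$d_g[U]=\sqrt{S_g}\,\alpha_g,\qquad d_g[U']=\sqrt{S_g'}\,\alpha_g',\qquad d_g[UU']=\sqrt{S_gS_g'}\,\xi_g,$$
$$d_g[U^2]=S_g(g\omega+\sqrt2\chi_g),\qquad d_g[U'^2]=S_g'(g\omega+\sqrt2\chi_g').$$
Here $\omega\sim N(0,1/2)$ is the limit of the hypergeometric variable $d_+[1]$. The other ten variables are standard normal, and all eleven are independent.

*The quadratic form.* By Lemma A.1, $\Delta$ is the quadratic term of $T^*-T^\circ$, evaluated at the limiting moment matrices. There the pooled means of $X$ and $Y$ are $0$ and their pooled variances are $1$. Up to a common shift and scale, and to second order, standardizing sends $X$ to
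$$(X-s\bar d[X]/\sqrt\nu)\exp\{-s\bar d[X^2]/(2\sqrt\nu)\},$$
and similarly for $Y$. Put $a_1=\bar d[(U^2+U'^2)/2]$ and $a_2=\bar d[UU']$. To the same order and up to a common shift, $U$ is sent to
$$U-\frac s{\sqrt\nu}\Big(\frac{a_1U+a_2U'}2+\bar d[U]\Big)+\frac{(a_1^2+a_2^2)U+2a_1a_2U'}{8\nu}.$$
Its variance in class $g$ therefore changes by $H_g/\nu$, where
$$H_g=-a_1d_g[U^2]-a_2d_g[UU']+\tfrac14\{(2a_1^2+a_2^2)S_g+a_2^2S_g'\}+\bar d[U]^2-2\bar d[U]d_g[U].$$
Define $H_g'$ by exchanging primed and unprimed quantities. Since $z=\frac12\log(\operatorname{Var}U/\operatorname{Var}U')+O(\operatorname{Cov}(U,U')^2)$,
$$\Delta=\sum_g\frac g2\Big(\frac{H_g}{S_g}-\frac{H_g'}{S_g'}\Big).$$
This is a sum of four independent pieces.

1. The $(\omega,\chi,\chi')$ piece is $-a_1Q$, where $Q=\sum_gg(\chi_g-\chi_g')/\sqrt2$. We have $\operatorname{Var}Q=2$, $\operatorname{Cov}(a_1,Q)=\tau$ and $2\operatorname{Var}a_1=\rho^2\tau^2+(1+\rho^2)(1+\tau^2)$. Its moment generating function at $\tau$ is
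$$\{(1+\tau^2)^2-2\tau^2\operatorname{Var}a_1\}^{-1/2}=\{1+\tau^2-\rho^2\tau^2(1+2\tau^2)\}^{-1/2},$$
and is infinite when the expression in braces is not positive.

2. The $\xi$ piece is $\rho\bar\xi(\xi_+-\xi_-)+\tau(1-\rho^2)\bar\xi^2$, where $\bar\xi=(\xi_++\xi_-)/2$. Integrating out $\xi_+-\xi_-$ leaves the factor $\mathrm Ee^{\tau^2\bar\xi^2}=(1-\tau^2)^{-1/2}$.

3. The $\alpha$ piece is $-\tau(\ell\cdot\alpha)^2/(1-\tau^2)-(\alpha_+^2-\alpha_-^2)/2$, where $\ell=(\sqrt{1+\tau},-\sqrt{1-\tau})^\top/2$. Its factor is
$$\det\Big\{\operatorname{diag}(1+\tau,1-\tau)+\frac{2\tau^2}{1-\tau^2}\ell\ell^\top\Big\}^{-1/2}=1 .$$

4. The $\alpha'$ piece has the same law as the $\alpha$ piece.

The product of the four factors is $\Gamma$. ∎

**Proof of Theorem 4.1.** Both statistics are symmetric, so we consider upper tails. By Lemma C.1,
$$\frac{\mathrm P(T^*>t,\ E_b)}{\mathrm P(T>t)}\to e^{\tau b}\,\mathrm P(\mathcal E+\Delta>b)=\mathrm Ee^{\tau\min(\Delta,b)}.$$
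Letting $b\to\infty$ gives the lower bound.

Now let $t$ be small. By Lemma A.1, the omitted event $\{T^*>t\}\setminus E_b$ lies in $(G\cap\{\Omega\ge cb\})\cup\{\Omega>c_1n\}$. The second event is negligible relative to $\mathrm P(T>t)$, by (5) and the tail bound on $w$. For the first, sum (6) over $k+2+w^2\ge cb$, average over $w$, and divide by the lower bound in Lemma A.2. The result tends to zero as $b\to\infty$, uniformly in large $n$. So the ratio converges to $\Gamma$.

For the last claim, each exceedance indicator is independent of all but at most $2p$ of the indicators, given the permutation. By convexity, $V(t)$ and $V^*(t)$ therefore have variance at most $2p$ times their mean. For small $t$, Lemma A.2 gives $\mathrm EV(t)/p\to\infty$, and Chebyshev's inequality finishes the proof. ∎

### C.2 Proof of the Binary Result

We exhibit a table that occurs more often than its p-value suggests. Let $P$ be the law of two independent standardized Bernoulli$(1/3)$ variables $X,Y$. Then $X^2=1+\gamma X$ with $\gamma=1/\sqrt2$, so $\mathrm EX^3=\gamma$ and $\mathrm EX^4=3/2$. For small $r>0$, put
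$$\beta=\gamma/2,\qquad a=\beta r^3,\qquad f=rXY+a(X+Y).$$
Note that $\beta^2=1/8$. Our table is $Q(s,x,y)=\frac12P(x,y)\{1+sf(x,y)\}$, where $s=\pm1$ is the true class.

A relabeling is described by a function $u(s,x,y)\in[-1,1]$ with $\mathrm E_Qu=0$, the two permuted classes having laws $Q\cdot(1\pm u)$. Define
$$k(u)=\tfrac12\{(1+u)\log(1+u)+(1-u)\log(1-u)\}=\frac{u^2}2+\frac{u^4}{12}+\cdots,$$
and $F(r)=\mathrm E_Pk(rXY)$. Then $k''\ge1$, $F'(r)=r+O(r^3)$, and $\mathrm E_P[k'(rXY)X]=\beta r^3+O(r^5)$. In particular,
$$\mathrm E_Pk(f)=F(r)+2a\beta r^3+a^2+o(r^6)=F(r)+\{\tfrac38+o(1)\}r^6.\tag{8}$$

**Lemma C.2.** *As $r\to0$, every relabeling of $Q$ with $|T^*|\ge T-O(r^6)$ has*
$$\mathrm E_Qk(u)\ge F(r)+\{\tfrac12-o(1)\}r^6.$$

**Proof.** We may assume that $\mathrm E_Qk(u)\le F(r)+r^6$, so $u=O(r)$. Changing the sign of $u$ if necessary, we may also assume $T^*>0$. Write
$$u_0=\mathrm E_Q[u\mid X,Y]=r'XY+a'X+b'Y,\qquad\zeta^2=a'^2+b'^2+\mathrm E_Q(u-u_0)^2 .$$
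The correlation under $P\cdot(1+u_0)$ is
$$\frac{r'-a'b'}{\{(1+\gamma a'-a'^2)(1+\gamma b'-b'^2)\}^{1/2}}.$$
The terms linear in $(a',b')$ cancel between the two classes, and $T^\circ$ is odd in $u_0$. Therefore
$$T^\circ=2\operatorname{arctanh}r'+O(r\zeta^2),\qquad T=2\operatorname{arctanh}r+O(r^7).\tag{9}$$
Strong convexity of $k$ about $r'XY$ gives
$$\mathrm E_Qk(u)\ge F(r')+\{\beta r'^3+O(r^5)\}(a'+b')+\zeta^2/2.\tag{10}$$

Standardizing replaces $X$ by
$$\frac{X-sa}{\sqrt{1+s\gamma a-a^2}}=X-sa(1+\gamma X/2)+O(a^2),$$
and likewise for $Y$. So $T^*-T^\circ$, as a function of $u$, vanishes at $0$ and has gradient $O(a)$. In particular it is $O(r^4)$, and (9) gives $r'\ge r-O(r^4+r\zeta^2)$.

We now localize $u$. Since $r'^2+\zeta^2=\mathrm E_Qu^2\le r^2+O(r^4)$, we first get $r'=r+O(r^3)$ and $\zeta=O(r^2)$. Hence $r'\ge r-O(r^4)$, and (10) yields $\zeta^2=O(r^5)$. Thus $u=rXY+O(r^{5/2})$, and up to $o(r^5)$ we may evaluate $T^*-T^\circ$ at $u=rXY$.

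At this $u$, the permuted classes have standardized margins, correlations $\pm r$, and $\mathrm E[s\mid X,Y]=f$. A perturbation $\delta X$ changes the correlation by $\mathrm E[(Y\mp rX)\delta X]$ to first order. Including the symmetric term for $Y$, the two Fisher transforms change by
$$-2ar\,\mathrm E_P\big[(1\pm rXY)\,XY(1+\gamma X/2)(Y\mp rX)\big]+O(r^6).$$
Subtracting,
$$T^*-T^\circ=-4ar^2\gamma(1+\gamma^2/2)+o(r^5)=-\{\tfrac54+o(1)\}r^5 .$$

By (9), $r'\ge r+\{\frac58-o(1)\}r^5$, so $F(r')\ge F(r)+\{\frac58-o(1)\}r^6$. The remaining terms of (10) are at least $-\{\beta^2+o(1)\}r^6$. Since $\frac58-\frac18=\frac12$, the lemma follows. ∎

**Proof of Theorem 4.2.** Choose $r$ so that $n\,\mathrm E_Pk(f)=2\log p-10\log n$. Then $r^2\sim4\log p/n\to0$ and $nr^6/\log n\to\infty$.

Round $nQ$ to an integer table that is symmetric in $X$ and $Y$ and has $n/2$ subjects per class. For $u=O(r)$, rounding the table and recentering $u$ change the quantities in (8) and Lemma C.2 by $O(1/n)=o(r^6)$. Both conclusions therefore hold for the rounded table.

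Bounding binomial coefficients by entropies, a given $u$ has permutation probability at most $(n+1)e^{-n\mathrm Ek(u)}$. There are at most $(n+1)^8$ choices of $u$. By Lemma C.2 and (8), a pair with our table has
$$\mathsf p_e\le(n+1)^9n^{10}p^{-2}e^{-(1/8-o(1))nr^6}=p^{-2}\exp\{-(8-o(1))(\log p)^3/n^2\}.$$

It remains to count such pairs. An empirical distribution $\hat P$ of $m$ draws from a law $P$ on $j$ points has probability at least $(m+1)^{-j}e^{-m\,\mathrm{KL}(\hat P\|P)}$ (Cover and Thomas, 2006, Section 11.1). Our table thus has probability $q\ge cn^{-8}e^{-n\mathrm E_Pk(f)}$, and its expected number of occurrences is at least $cn^2$.

Likewise, one feature has the required class totals with probability $q_1\ge cn^{-4}e^{-Cna^2}=p^{-o(1)}$. Disjoint pairs are independent. By symmetry within classes, two pairs that share a feature both have our table with probability $q^2/q_1$. The variance of the count, divided by its squared mean, is therefore $O\{n^{-2}+1/(pq_1)\}\to0$. So the table occurs at least $n$ times with probability tending to one.

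All pairs are null, so both per-pair procedures have FDR tending to one. The claim about the pooled estimate is Theorem 5.2 with $d=1$ and $l_n=n$. ∎
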